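# Noise Thresholds for Hierarchical Clustering under Row-wise Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balakrishnan, Xu, Krishnamurthy and Singh studied recursive spectral clustering on balanced, well-separated hierarchies of $n$ points. Their guarantee for clusters of size at least $m$ allows noise up to about $(m/\log n)^{1/4}$, and they asked whether it is tight. Their noise model requires independence only within a row. We study the question when the entries of any $d$ rows are jointly independent. For $d=1$, constant noise can make recovery impossible. For every fixed $d\ge2$ and $\log n\le m\le n^{c_d}$, the minimax noise threshold has order $\gamma(m/\log n)^{1/4}$, where $\gamma$ is the separation, and their algorithm attains it. For even $d$, $m=n^x$ and similarities at most $n^{o(1)}\gamma$, we determine the exponent of the threshold for every $x\in(0,1]$. It has four linear pieces when $d\ge6$.

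## 1 Introduction

Hierarchical clustering arranges data points in nested groups according to their pairwise similarities. A common spectral method splits the data by the signs of the second eigenvector of the graph Laplacian and recurses on both parts. Since similarities are measured with error, one would like to know how much noise this method can withstand, and whether another method can withstand more.

Balakrishnan et al. [4] gave a guarantee in which the tolerated noise grows like the fourth root of the cluster size. Their information-theoretic limit grows like the square root, and they left the gap open. Later analyses reach the square-root scale in several block models, using the independence of *all* the noise entries. The model in [4] asks only that each *row* have independent entries.

We show that under independence assumptions of this second kind, the fourth root is a statistical barrier. Call the noise *$d$-row independent* if the entries in any $d$ rows are jointly independent. Under the structural assumptions of [4], with separation $\gamma$, we prove the following.

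- With $d=2$ and $m\ge\log n$, the spectral algorithm tolerates noise $c\gamma(m/\log n)^{1/4}$. With $d=1$, no algorithm has such a guarantee.
- For every fixed $d\ge2$ and $\log n\le m\le n^{c_d}$, no algorithm improves this rate by more than a constant factor. Thus the exponent, the logarithm and the dependence on $\gamma$ are all optimal.
- For even $d$, polynomially large $m$ and similarities at most $n^{o(1)}\gamma$, we find the threshold up to a factor $n^{o(1)}$ and attain it in polynomial time. This identifies the cluster sizes at which the exponent $1/4$ can be beaten.

The last two lower bounds are proved when $n/(3m)$ is a power of two. In both, any $d$ rows of the noise are *exactly* independent Gaussians.

## 2 Related Work and Definitions

For fully independent entries, entrywise eigenvector analysis gives optimal exact recovery in the stochastic block model [1, 8]. Lei, Li and Lou [11] improve the guarantee of [4] for hierarchical block models with boundedly many communities. Bhaskara et al. [5] allow non-constant probabilities within clusters. These analyses decouple one row from the whole remaining matrix, which $d$-row independence does not permit.

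The closest work on dependent noise concerns matrices in which any $r$ *entries* are independent. Alon and Nussboim [3] and Lovett and Sodin [13] bound the norms of such matrices by the trace method, as we do. Our example for $d=1$ is essentially the two-clique graph of [3]. Controlling a matrix through inner products of pairs of rows goes back to Thomason [16].

Our lower bounds must make sets of about $dn$ entries exactly independent. We use the idea of mixing in a correction, from Alon, Goldreich and Mansour [2] and O'Donnell and Zhao [15]. Their bounds are exponential in the number of entries constrained, so they do not apply here. Our smoothing step is related to the result of Derksen et al. [9] that bounded uniformity plus noise fools symmetric tests.

### 2.1 Definitions

A *hierarchy* is a binary tree of clusters with root $[n]$, in which the two children of a cluster partition it. Leaves may contain many points. We observe $W=A+R$, where $A$ is a symmetric *ideal* matrix and $R$ is symmetric noise. The Laplacian is $L_W=\operatorname{diag}(W\mathbf 1)-W$. It does not depend on the diagonal of $W$, and we take $R_{ii}=0$.

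We index off-diagonal entries by edges of the complete graph. We write $E(S)$ for the set of edges with an endpoint in $S$.

**Definition 1** *The matrix $R$ is **$d$-row independent** with scale $\sigma$ if $\mathbb Ee^{tR_e}\le e^{\sigma^2t^2/2}$ for all $e$ and $t$, and the variables $(R_e)_{e\in E(S)}$ are independent whenever $|S|\le d$. It is **$d$-row Gaussian** if, in addition, each $R_e$ is $\mathcal N(0,\sigma^2)$.*

The perturbation matrices of [4, Definition 2] correspond to $d=1$.

**Definition 2** *An algorithm **succeeds at scale $m$** if the hierarchy it outputs contains every true cluster with at least $m$ points.*

## 3 Algorithms and Main Results

The first algorithm is that of [4]. The second adds a local correction of a familiar kind (see, for example, [10]).

> **Algorithm 1: HS.** Compute an eigenvector $u$ for the smallest eigenvalue of $L_W$ on $\mathbf 1^\perp$. Split the points by the signs of $u$, and recurse on the two principal submatrices.

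> **Algorithm 2: Refined HS.** Proceed as in HS, but before recursing repeat the following $\lceil\log_2n\rceil+1$ times: simultaneously reassign every point to the side with which it has the larger average similarity.

We use the three assumptions of [4]. For a non-leaf cluster, let the ideal similarities between its children lie in $[\alpha,\beta]$. Let those within either child, including the diagonal, be at least $\alpha'$.

**Assumption 1** *All entries satisfy $0<A_{ij}\le\beta^*$.*

**Assumption 2** *Sibling clusters differ in size by at most a constant factor $\eta\ge1$.*

**Assumption 3** *Each non-leaf cluster with at least $m$ points satisfies $\alpha'-\beta-\eta(\beta-\alpha)\ge\gamma>0$.*

**Theorem 1** *There is $c=c(\eta)>0$ with the following property. Let $m\ge\log n$, let $A$ satisfy Assumptions 1–3, and let $R$ be $2$-row independent with*
$$\sigma\le c\,\gamma\,(m/\log n)^{1/4}.$$
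*Then HS succeeds at scale $m$ with probability at least $1-1/n$.*

Two comments relate this to [4].

1. The condition in [4] involves the fourth and fifth powers of a separation parameter. Here the dependence is linear, and $\beta^*$ does not appear.
2. One row is not enough. Take independent uniform $z,z'\in\{\pm1\}^n$ and, for $i\ne j$, put $A_{ij}=\gamma+\frac\gamma2z_iz_j$ and $R_{ij}=\frac\gamma2z'_iz'_j$. Every row of $R$ has independent entries, but $W$ is symmetric in $z$ and $z'$. No algorithm finds the split with probability above $1/2+o(1)$, although $\sigma=\gamma/2$. The guarantee of [4] therefore needs more independence than its definition states. The extra assumption enters through the norm bound in its Lemma 13.

### 3.1 Information-Theoretic Limits

The lower bounds use the following *standard hierarchies*. Let $n/(3m)$ be a power of two. Halve $[n]$ repeatedly, in a fixed way, until the parts have size $3m$, and call these parts *blocks*. Split each block into two leaves with at least $m$ points each. Set
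$$A_{ij}=\gamma\,(1+\text{depth of the smallest cluster containing }i\text{ and }j).$$
Assumptions 1–3 hold with $\eta=2$ and $\beta^*/\gamma=O(\log n)$.

**Theorem 2** *For each $d\ge2$ there is $c_d>0$ with the following property. Let $\log n\le m\le n^{c_d}$, let $n/(3m)$ be a power of two, and let*
$$\sigma\ge\sqrt d\,\gamma\,(m/\log n)^{1/4}.$$
*For every algorithm there is a standard hierarchy with $d$-row Gaussian noise on which it succeeds at scale $m$ with probability $o(1)$.*

For small clusters, then, raising $d$ from two to any other constant changes only the constant in the threshold. For larger clusters it can change the exponent. Define
$$\psi_d(x)=\frac x2-\min\left\{\frac x4,\ \frac1{2d},\ \frac{\max\{2x,\,1-x\}}{2d}\right\}.$$

**Theorem 3** *Fix an even $d\ge2$, $x\in(0,1]$ and $\varepsilon>0$, and let $m=n^{x+o(1)}$.*

*(a) Suppose that Assumptions 1–3 hold, $\beta^*/\gamma\le n^{o(1)}$, and $R$ is $d$-row independent with $\sigma\le\gamma n^{\psi_d(x)-\varepsilon}$. Then Refined HS succeeds at scale $m$ with probability $1-o(1)$.*

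*(b) Suppose that $n/(3m)$ is a power of two and $\sigma\ge\gamma n^{\psi_d(x)+\varepsilon}$. For large $n$, every algorithm fails at scale $m$ with probability at least $1/8$ on some standard hierarchy with $d$-row Gaussian noise. If $n/m\to\infty$, the failure probability is $1-o(1)$.*

For even $d\ge6$, the threshold is as follows, up to a factor $n^{o(1)}$.

| Cluster size | Threshold for $\sigma/\gamma$ |
|---|---|
| $m\le n^{2/(d+2)}$ | $m^{1/4}$ |
| $n^{2/(d+2)}\le m\le n^{1/3}$ | $m^{1/2}(m/n)^{1/(2d)}$ |
| $n^{1/3}\le m\le n^{1/2}$ | $m^{1/2-1/d}$ |
| $m\ge n^{1/2}$ | $m^{1/2}n^{-1/(2d)}$ |

For $d=4$, the exponent $1/4$ is optimal exactly when $x\le1/2$. For $d=2$, it is optimal for every $x$, including at the first split. As $d\to\infty$, $\psi_d(x)$ tends to the square-root exponent $x/2$.

## 4 Proof Outlines

Complete proofs are in the appendices.

**Outline of proof of Theorem 1**

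In a cluster of size $k$, two independent noise rows have inner product $O(\sigma^2\sqrt{k\log n})$. This gives $\|R\|=O(\sigma k^{3/4}(\log n)^{1/4})$, which is below the eigengap under the stated condition. If the eigenvector had any wrong signs, reversing them would improve a quadratic form that it maximizes. This is a noisy version of the sign-flipping argument in [4, Lemma 6].

**Outline of proof of Theorem 2**

Within a block of size $k$, we let the noise contain a decoy split as strong as the true one. With $\theta=\gamma/(2\sigma)$, the likelihood ratio of the decoy on $d$ rows has second moment $e^{O(1+k\theta^4)}$. A repair lemma then gives exactly $d$-row Gaussian noise that contains the decoy with probability $k^{-O(1)}e^{-O(k\theta^4)}$. When $k\theta^4$ is a small multiple of $\log n$, many of the $n/k$ blocks contain one.

**Outline of proof of Theorem 3**

The three terms in $\psi_d$ come from three norm bounds. They use inner products of rows, the mean of $\operatorname{tr}R^{2d}$, and the variance of $\operatorname{tr}R^d$.

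For the lower bound we need the correct exponent for the probability of a decoy. We first construct random matrices with prescribed joint cumulants. Applying this construction twice, we cancel the decoy's effect on small graphs when it is present, and cancel the remaining effect when it is absent. This matches moments of bounded degree. Smoothing and repair then make entire rows independent.

## 5 Discussion

Under $d$-row independence with $d\ge2$, HS is minimax optimal up to constants for $\log n\le m\le n^{c_d}$. Any improvement of the fourth root in that range must use more than the joint laws of boundedly many noise rows. Our lower bounds make no claim about fully independent noise.

Three questions remain. For odd $d\ge3$, Theorem 3 only places the exponent between $\psi_{d-1}$ and $\psi_{d+1}$. We do not know whether HS without refinement attains $\psi_d(x)$ when $\psi_d(x)>x/4$. Finally, for $m>n^{c_d}$ we have not determined the subpolynomial factors.

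## References

[1] E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 2020.

[2] N. Alon, O. Goldreich and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 2003.

[3] N. Alon and A. Nussboim. $k$-wise independent random graphs. *FOCS*, 2008.

[4] S. Balakrishnan, M. Xu, A. Krishnamurthy and A. Singh. Noise thresholds for spectral clustering. *NIPS*, 2011.

[5] A. Bhaskara, A. V. Jha, M. Kapralov, N. S. Manoj, D. Mazzali and W. Wrzos-Kaminska. On the robustness of spectral algorithms for semirandom stochastic block models. arXiv:2412.14315.

[6] M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[7] T. Cover and J. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

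[8] S. Deng, S. Ling and T. Strohmer. Strong consistency, graph Laplacians, and the stochastic block model. arXiv:2004.09780.

[9] H. Derksen, P. Ivanov, C. H. Lee and E. Viola. Pseudorandomness, symmetry, smoothing: I. arXiv:2405.13143.

[10] C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *JMLR*, 2017.

[11] L. Lei, X. Li and X. Lou. Consistency of spectral clustering on hierarchical stochastic block models. arXiv:2004.14531.

[12] A. Lempel, S. Even and I. Cederbaum. An algorithm for planarity testing of graphs. In *Theory of Graphs*, 1967.

[13] S. Lovett and S. Sodin. Almost Euclidean sections of the $N$-dimensional cross-polytope using $O(N)$ random bits. arXiv:math/0701102.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] R. O'Donnell and Y. Zhao. On closeness to $k$-wise uniformity. arXiv:1806.03569.

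[16] A. Thomason. Pseudo-random graphs. *Annals of Discrete Mathematics*, 1987.

## A Proof of Theorem 1

Unmarked norms are Euclidean or operator norms. In this appendix, the constants in $\lesssim$ and $\gtrsim$ depend only on $\eta$.

### A.1 A Deterministic Criterion for One Split

Fix a non-leaf cluster with $k\ge m$ points, and restrict all matrices to it. Let $z\in\{\pm1\}^k$ label its children. Put
$$\Delta=\alpha'-\beta\ge\gamma,\qquad\kappa=\gamma/(1+\eta),\qquad\tau=\beta+\Delta/2,$$
so that
$$z_iz_j(A_{ij}-\tau)\ge\Delta/2\quad\text{for all }i,j.\tag{1}$$
Let $v$ and $u$ be unit vectors minimizing the quadratic forms of $L_A$ and $L_W$, respectively, on $\mathbf 1^\perp$. Write $R_i$ for row $i$ of $R$.

**Lemma 4** *Suppose $\|L_R\|\le\kappa k/4$. The overall signs of $u$ and $v$ can be chosen so that:*

*(i) $\Delta\|u\|_1\gtrsim\gamma\sqrt k$ and $\|u-v\|\lesssim\|L_Rv\|/(\gamma k)$.*

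*(ii) $z_iv_i\gtrsim\gamma/(\beta^*\sqrt k)$ for all $i$.*

*(iii) If $\mathcal E:=\|Rv\|_\infty+\max_i\|R_i\|\,\|u-v\|$ is less than $\Delta\|u\|_1/4$, then $z_iu_i>0$ for all $i$.*

**Proof** Let $w\perp\mathbf 1$ be a unit vector that is constant on each child. Then $\|w\|_\infty\le\sqrt{\eta/k}$ and $w^TL_Aw\le\beta k$.

Set $\Gamma=(\alpha'-\alpha)/(1+\eta)$. Assumption 3 gives $\alpha+\Gamma\ge\beta+\kappa$ and $\Gamma\le\Delta$. Lowering similarities to $\alpha$ across the split and to $\alpha'$ within the children decreases the Laplacian. Hence every unit $y\perp\mathbf 1$ satisfies
$$y^TL_Ay\ge k\bigl(\alpha+\Gamma(1-\langle y,w\rangle^2)\bigr)\ge k\bigl(\beta+\kappa-\Delta\langle y,w\rangle^2\bigr).\tag{2}$$

Since $u^TL_Au\le\beta k+2\|L_R\|$, (2) gives $\langle u,w\rangle^2\ge\kappa/(2\Delta)$. Thus $\Delta\|u\|_1\ge\sqrt{\kappa\Delta k/(2\eta)}$, which is the first part of (i).

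The eigenvalue $\lambda$ of $v$ is at most $\beta k$. By (2) and Weyl's inequality, every eigenvalue of $L_W$ on $\mathbf 1^\perp$ except the smallest is at least $\lambda+3\kappa k/4$. Since $(L_W-\lambda I)v=L_Rv$, the component of $v$ orthogonal to $u$ has norm at most $4\|L_Rv\|/(3\kappa k)$. Choosing $\langle u,v\rangle\ge0$ completes (i).

Next, $u$ is a top eigenvector of $M=-L_W-\tau\mathbf 1\mathbf 1^T$ on all of $\mathbb R^k$. Indeed, its eigenvalue is at least $-(\beta+\kappa/4)k$, while that of $\mathbf 1$ is $-\tau k$. Write $u=u^++u^-$, where $u^+$ retains the coordinates with $z_iu_i>0$. Comparing $u$ with the unit vector $u^+-u^-$, and using (1), gives
$$0\le(u^+)^TMu^-\le-\tfrac\Delta2\|u^+\|_1\|u^-\|_1+(u^+)^TRu^-.\tag{3}$$

With $R=0$, this shows that we may orient $v$ so that $z_iv_i\ge0$ for all $i$. The eigenvector equation then yields
$$\Bigl(\sum_jA_{ij}-\lambda\Bigr)z_iv_i=z_i\sum_j(A_{ij}-\tau)v_j\ge\tfrac\Delta2\|v\|_1\gtrsim\gamma\sqrt k,\tag{4}$$
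where the last step is (i) with $R=0$. The first factor is at most $\beta^*k$, which proves (ii).

For (iii), the signs of $v$ imply that $\|u^+-v\|$ and $\|u^-\|$ are at most $\|u-v\|$. Hence $\|Ru^\pm\|_\infty\le\mathcal E$, and (3) gives
$$0\le\min\{\|u^+\|_1,\|u^-\|_1\}\,\bigl(\mathcal E-\Delta\|u\|_1/4\bigr).$$
So one of $u^\pm$ vanishes. It is $u^-$, because $\langle u,v\rangle\ge0$. Finally,
$$z_i\sum_j(W_{ij}-\tau)u_j\ge\Delta\|u\|_1/2-\mathcal E>0.$$
The eigenvector equation for $u$, written as in (4), therefore excludes $u_i=0$. □

### A.2 Bounds on the Noise

Single-row sums are sums of independent subgaussian variables. For $i\ne j$, $2$-row independence makes $\langle R_i,R_j\rangle=\sum_{l\ne i,j}R_{il}R_{jl}$ a sum of independent centered subexponential variables.

There are at most $n$ clusters to consider, each with $k\ge\log n$. By the Hoeffding and Bernstein inequalities, with probability at least $1-1/n$ the following hold in all of them, for all $i\ne j$:
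$$\|R\mathbf 1\|_\infty+\|Rz\|_\infty\lesssim\sigma\sqrt{k\log n},\qquad\|Rv\|_\infty\lesssim\sigma\sqrt{\log n},\tag{5}$$
$$\|R_i\|^2\lesssim\sigma^2k,\qquad|\langle R_i,R_j\rangle|\lesssim\sigma^2\sqrt{k\log n}.$$
Gershgorin's theorem applied to $R^2$ gives
$$\|R\|\lesssim\sigma k^{3/4}(\log n)^{1/4}.\tag{6}$$

Under the hypothesis of Theorem 1, it follows that $\|L_R\|\lesssim c\gamma k$, so Lemma 4 applies for small $c$. By (5), $\|L_Rv\|\lesssim\sigma\sqrt{k\log n}$. Therefore
$$\mathcal E\lesssim\sigma\sqrt{\log n}+\sigma^2\sqrt{\log n}/\gamma\le(c+c^2)\gamma\sqrt k.$$
For small $c$, parts (i) and (iii) show that each of these clusters is split correctly. Induction from the root proves the theorem. □

## B Proof of Theorem 2

In both lower bounds we put $k=3m$ and $\theta=\gamma/(2\sigma)$, and rescale so that $\sigma=1$. After subtracting a known constant, the ideal entries in a block are $\theta z_iz_j$. A law $P_z$ for the observed block is *admissible* if it is the law of these entries plus $d$-row Gaussian noise.

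### B.1 From Decoys to Failure

**Lemma 5** *Let $Q_{z,z'}=Q_{z',z}$ be laws for a block, indexed by $z,z'\in\{\pm1\}^k$, and let $Q_z$ be their average over uniform $z'$. Suppose that for each $z$ there is an admissible $P_z$ with*
$$P_z(\mathcal A)\ge p\,\bigl(Q_z(\mathcal A)-1/8\bigr)\quad\text{for all events }\mathcal A.\tag{7}$$
*For large $k$, every algorithm succeeds with probability at most $(1-p/4)^{n/k}$ on some standard hierarchy with $d$-row Gaussian noise.*

**Proof** Draw $z,z'$ uniformly and then $W\sim Q_{z,z'}$. The pairs $(z,W)$ and $(z',W)$ have the same law, so an estimator finds $\pm z$ with probability at most $1/2+2^{-k}$.

Condition $z$ to take each sign at least $m$ times, an event of probability $1-o(1)$. Under this prior the error probability is at least $3/8$ for $Q_z$. By (7), it is at least $p/4$ for $P_z$.

Use this prior and the laws $P_z$ independently in all blocks, with independent Gaussian noise on all other edges. For each choice of splits, the full noise matrix is $d$-row Gaussian. An output hierarchy contains at most one bipartition of each block. The posterior factorizes over blocks, so the Bayes probability of finding all the splits is at most $(1-p/4)^{n/k}$. □

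### B.2 Repairing Row Marginals

Let $P$ be a product probability measure with one coordinate for each edge on $[k]$. For an edge set $F$, let $\mathbb E_F$ denote conditional expectation under $P$ given the coordinates in $F$.

**Lemma 6** *There is $b=b(d)$ such that the following holds for $k>d+1$. Let $g\ge-1$ be integrable, with $\|\mathbb E_{E(S)}g\|_\infty\le\delta$ for all $|S|=d$. Then there is a probability law that agrees with $P$ on every such $E(S)$ and has $P$-density at least $(1+g)/(1+k^b\delta)$.*

**Proof** We have $\mathbb E_F\mathbb E_{F'}=\mathbb E_{F\cap F'}$. Let $\mathcal L$ consist of all intersections of one or more of the sets $E(S)$, and expand
$$\Pi:=I-\prod_{|S|=d}(I-\mathbb E_{E(S)})=\sum_{F\in\mathcal L}c_F\mathbb E_F.$$
Then $\mathbb E_{E(S)}\Pi=\mathbb E_{E(S)}$. Inclusion–exclusion gives $\sum_{F'\supseteq F}c_{F'}=1$ for each $F\in\mathcal L$.

We bound these coefficients. Let $F=\bigcap_iE(S_i)$ and $U=\bigcap_iS_i$. A vertex outside $U$ is missing from some $S_i$, so its degree in $F$ is at most $d$. Since $S_1$ covers $F$, the set $F$ consists of $E(U)$ and at most $d^2$ other edges. Also, $U$ is exactly the set of vertices of degree $k-1$ in $F$.

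Thus $|\mathcal L|\le k^{O(d^2)}$, and a chain in $\mathcal L$ has at most $(d+1)(d^2+1)$ members. The recursion $|c_F|\le1+\sum_{F'\supsetneq F}|c_{F'}|$ now gives $\sum_F|c_F|\le k^b$ for some $b=b(d)$.

Each $F\in\mathcal L$ lies in some $E(S)$, so $\|\Pi g\|_\infty\le k^b\delta$. The function
$$\frac{1+g+k^b\delta-\Pi g}{1+k^b\delta}$$
has the stated lower bound, and its conditional expectation given any $E(S)$ is $1$. It is the required density. □

### B.3 Hiding a Decoy

Take $P$ to be standard Gaussian. Let $f$ be the $P$-density of $(G_{ij}+\theta z'_iz'_j)$, where $G\sim P$ and $z'$ is uniform. Put $f_S=\mathbb E_{E(S)}f$. With $y$ a uniform sign vector, Gaussian integration gives
$$\mathbb E_Pf_S^2=\mathbb E\exp\Bigl(\theta^2\sum_{ij\in E(S)}y_iy_j\Bigr)\le\exp\bigl(\theta^2d^2+k\theta^4d^2/2\bigr)=:\Lambda.$$
The inequality follows by conditioning on $y_S$ and using $\cosh a\le e^{a^2/2}$.

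Set $\delta=8k^d\Lambda$ and $\mathcal G=\{f_S\le\delta\text{ for all }|S|=d\}$. Markov's inequality and a union bound give $\int_{\mathcal G^c}f\,dP\le1/8$. The function $g=f1_{\mathcal G}$ satisfies
$$0\le\mathbb E_{E(S)}g\le f_S1\{f_S\le\delta\}\le\delta.$$

Lemma 6 therefore gives $d$-row Gaussian noise with density at least $pf1_{\mathcal G}$, where $p=(1+k^b\delta)^{-1}$. Hence (7) holds with $Q_{z,z'}$ the law of $(G_{ij}+\theta z_iz_j+\theta z'_iz'_j)$.

The hypotheses of Theorem 2 give $\Lambda\le e^{d/4}n^{1/10}$. With $c_d=1/(2(b+d+1))$ we get $pn/k\to\infty$, and Lemma 5 completes the proof. □

## C Proof of Theorem 3(a)

From now on, implicit constants may depend on all fixed parameters.

**Norm bounds.** Restrict $R$ to a non-leaf cluster of size $k\ge m$. A closed walk of length $2d$ has its edges covered by $d$ vertices, namely those in even positions. As $d$ is even, the same holds for a pair of closed walks of length $d$. The following quantities can therefore be computed as if all entries were independent:
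$$\mathbb E\operatorname{tr}R^{2d}\lesssim\sigma^{2d}k^{d+1},\qquad\mathbb E\operatorname{tr}R^d\lesssim\sigma^dk^{d/2+1},\qquad\operatorname{Var}\operatorname{tr}R^d\lesssim\sigma^{2d}k^d.$$

The first two bounds hold because a contributing walk uses each of its edges at least twice. For the third, a contributing pair of walks shares an edge, and uses each edge at least twice in total. If the union had $d+1$ vertices, it would be a tree with every edge used exactly twice. But each closed walk on a tree uses each edge an even number of times, so the shared edge would be used at least four times. Thus the union has at most $d$ vertices.

Apply Markov's inequality to $\operatorname{tr}R^{2d}$ and Chebyshev's inequality to $\operatorname{tr}R^d$, each with failure probability $k/(n\log^2n)$. The tree has depth $O(\log n)$, so these probabilities sum to $o(1)$ over all clusters. Together with (6), we obtain simultaneously
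$$\frac{\|R\|}{\sigma k}\le\frac{n^{o(1)}}{\sqrt k}\min\Bigl\{k^{1/4},\ n^{1/(2d)},\ \max\bigl\{k^{1/d},(n/k)^{1/(2d)}\bigr\}\Bigr\}.$$
The right side is nonincreasing in $k$ and equals $n^{-\psi_d(x)+o(1)}$ at $k=m$. Using also (5) and $\psi_d(x)\le x/2$, we get
$$\|R\|+\|R\mathbf 1\|_\infty+\|Rz\|_\infty\le\gamma k\,n^{-\varepsilon+o(1)}.\tag{8}$$

**Refinement.** By Lemma 4(i), $\|u-v\|\le n^{-\varepsilon+o(1)}$. By part (ii) and $\beta^*/\gamma\le n^{o(1)}$, the signs of $u$ make at most $kn^{-2\varepsilon+o(1)}$ errors.

Suppose the current partition $(C_+,C_-)$ makes $r\le kn^{-\varepsilon}$ errors. Put $\hat y=\mathbf 1_{C_+}/|C_+|-\mathbf 1_{C_-}/|C_-|$, and let $y$ be the corresponding vector for the true split. Then
$$\|\hat y-y\|_1\lesssim r/k,\qquad\|\hat y-y\|\lesssim\sqrt r/k.$$
The next labels are the signs of $W\hat y$. We have $z_i(Ay)_i\ge\gamma$. Also $\|A(\hat y-y)\|_\infty\lesssim\beta^*r/k=o(\gamma)$, and $\|Ry\|_\infty=o(\gamma)$ by (8).

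An error at $i$ thus requires $|(R(\hat y-y))_i|\ge\gamma/2$. The number of such points is $O(\|R\|^2r/(\gamma k)^2)$, which is at most $r/2$ for large $n$. After $\lceil\log_2n\rceil+1$ rounds no errors remain. Induction from the root finishes the proof. □

## D Proof of Theorem 3(b)

A *graph* here is a set $H$ of edges on $[k]$, with $|H|$ edges and $v(H)$ incident vertices. It is *$r$-covered* if $H\subseteq E(S)$ for some $|S|\le r$. For a random matrix $X$, write $\chi_H(X)=\prod_{e\in H}X_e$, and let $\operatorname{cum}_H(X)$ be the joint cumulant of $(X_e)_{e\in H}$. We call $X$ *exchangeable* if its law is invariant under permutations of $[k]$.

Recall that cumulants are multilinear, add over independent matrices, and vanish when their arguments split into two independent groups. They determine the moments, and conversely, through
$$\mathbb E\chi_H(X)=\sum_{\pi}\prod_{F\in\pi}\operatorname{cum}_F(X),\tag{9}$$
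where $\pi$ ranges over partitions of the edge set $H$.

### D.1 Matrices with Prescribed Cumulants

For $|H|\ge2$, let $c(H)$ be the least number of vertices shared by the two parts of a partition of $H$ into two nonempty edge sets. Splitting off one edge shows that $c(H)\le2$. Put
$$s_H=k^{-(v(H)-c(H))/2}.$$

**Lemma 7** *For each $K$ there is $\varepsilon_K>0$ with the following property. Let numbers $a_H$, for $2\le|H|\le K$, depend only on the isomorphism type of $H$ and satisfy $|a_H|\le\varepsilon_Ks_H$. Then there is an exchangeable matrix $X$ with centered entries such that $\operatorname{cum}_H(X)=a_H$ for all these $H$. For each $q$, $\mathbb E|X_e|^q$ is bounded in terms of $q$ and $K$.*

**Proof** Let $G$ have independent uniform signs as entries. Given parameters $t_F\in[-1,1]$ that depend only on isomorphism type, define
$$X_e=G_e+\sum_{F\ni e,\ 2\le|F|\le K}t_F\,s_F\,\chi_{F\setminus\{e\}}(G).$$
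The monomials are centered and orthogonal. Each type has $O(k^{v(F)-2})$ copies containing $e$, so $\mathbb EX_e^2=O(1)$. For $q\ge2$, a polynomial of degree at most $K$ in independent signs satisfies $\|\cdot\|_q\le(q-1)^{K/2}\|\cdot\|_2$ [14, Chapter 9]. This gives the moment bounds.

We claim that
$$\operatorname{cum}_H(X)/s_H=|H|\,t_H+O(\|t\|_\infty^2).\tag{10}$$

Expand the cumulant by multilinearity. A term chooses a monomial $\chi_{I_e}(G)$ for each $e\in H$. Either $I_e=F_e\setminus\{e\}$ for some $F_e$ in the sum, or $I_e=\{e\}$. In the second case set $F_e=\{e\}$, with the conventions $c(F_e)=2$ and $s_{F_e}=1$.

A nonzero term has two properties.

- Every edge of $\bigcup_eI_e$ belongs to at least two of the sets $I_e$. Otherwise, reversing that entry of $G$ negates the cumulant.
- The *overlap graph*, which joins $e$ and $e'$ when $I_e\cap I_{e'}\ne\emptyset$, is connected.

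The term of degree zero in $t$ vanishes. In degree one, the first property forces the single nontrivial $F_e$ to equal $H$. The cumulant is then $1$, because the product of its arguments is $1$ and every proper subfamily is independent and centered. These terms contribute $|H|t_Hs_H$.

For the other terms, we count vertices using an $st$-ordering (compare [12]). Partition $H$ into nonempty $H'$ and $H''$ sharing $c(H)$ vertices. List graphs in the following order, with distances measured in the overlap graph:

1. $H'$;
2. the $F_e$ with $e\in H'$, by decreasing distance from $e$ to $H''$;
3. the $F_e$ with $e\in H''$, by increasing distance from $e$ to $H'$;
4. $H''$.

Each $F_e$ shares an edge with an earlier graph and an edge with a later one. For $e\in H'$, the earlier graph is $H'$, and the later one comes from the next step on a shortest path to $H''$. The case $e\in H''$ is symmetric. Moreover, every edge, and hence every vertex, that occurs in the list occurs at least twice.

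At least $c(F_e)$ vertices of $F_e$ occur both before and after it. If some edge of $F_e$ does so, take its two endpoints. Otherwise, the edges occurring earlier and those occurring later partition $F_e$ into two nonempty sets, and the definition of $c(F_e)$ applies.

Let $w$ be the number of distinct vertices in the list. Counting first, last and intermediate occurrences gives
$$v(H)+c(H)+\sum_ev(F_e)\ge2w+\sum_ec(F_e).$$
Equivalently, $k^{w-v(H)}\prod_es_{F_e}\le s_H$. For fixed isomorphism types and fixed $w$, there are $O(k^{w-v(H)})$ choices of $(F_e)$, and each has a bounded cumulant. This proves (10).

Write the remainder in (10) as $\Phi_H(t)$. It is continuous, and $|\Phi_H(t)|\le C\|t\|_\infty^2$ for some $C=C(K)\ge1$. Take $\varepsilon_K=1/C$. The map
$$t\longmapsto\left(\frac{a_H/s_H-\Phi_H(t)}{|H|}\right)_H$$
sends the cube $\|t\|_\infty\le\varepsilon_K$ into itself. Brouwer's theorem gives a fixed point, at which $X$ has the required cumulants. □

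### D.2 Cancelling the Moments of a Decoy

**Lemma 8** *Fix $K$ and an even $d$. Let $1\le\lambda\le k^{1/4}$, $t=\lambda/\sqrt k$ and $0<p\le1/2$. Suppose that, as $k\to\infty$, either*

*(I) $p\lambda^{2d}\to0$, or*

*(II) $\lambda^d/k\to0$ and $p\lambda^{2d}/k\to0$.*

*For large $k$ there are exchangeable matrices $X^0,X^1$, with entry moments bounded as in Lemma 7, such that the mixture*
$$Z=\begin{cases}X^1+tz'z'^T&\text{with probability }p,\\X^0&\text{with probability }1-p\end{cases}$$
*satisfies $\mathbb E\chi_H(Z)=0$ for every $d$-covered $H$ with $1\le|H|\le K$. Here $z'$ is uniform and independent of $X^1$.*

**Proof** If $H$ is $r$-covered and has minimum degree at least two, then
$$t^{|H|}k^{v(H)/2}\le\lambda^{2r}.\tag{11}$$
For $v(H)\le2r$, this follows from $|H|\ge v(H)$. Otherwise, $|H|\ge2(v(H)-r)$ bounds the left side by $\lambda^{2r}(t^2\sqrt k)^{v(H)-2r}\le\lambda^{2r}$.

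The entries of $z'z'^T$ on two edge sets sharing at most one vertex are independent. Hence $\operatorname{cum}_H(tz'z'^T)$ is $O(t^{|H|})$ and vanishes unless $|H|\ge2$ and $c(H)=2$. Such an $H$ has minimum degree at least two.

In case (I), take $X^1=0$. In case (II), use Lemma 7 to choose $X^1$ with
$$\operatorname{cum}_H(X^1)=\begin{cases}-\operatorname{cum}_H(tz'z'^T)&\text{if }H\text{ is }(d/2)\text{-covered},\\0&\text{otherwise},\end{cases}$$
for $|H|\le K$. By (11), these targets are $O(s_H\lambda^d/k)=o(s_H)$, as required.

Put $Y=X^1+tz'z'^T$. Call $H$ *heavy* if $|H|\ge2$, $c(H)=2$ and, in case (II), $H$ is not $(d/2)$-covered. For $|H|\le K$, the cumulant $\operatorname{cum}_H(Y)$ is $O(t^{|H|})$ and vanishes unless $H$ is heavy.

We need $X^0$ to have moments $M_H=-\frac p{1-p}\mathbb E\chi_H(Y)$ on the $d$-covered graphs with $1\le|H|\le K$. This family is closed under taking nonempty subsets, so it suffices to prescribe on it the cumulants
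$$a_H=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{F\in\pi}M_F.$$
By (9), $a_H=O(pt^{|H|})$, and $a_H=0$ unless $H$ can be partitioned into heavy graphs. Consider such an $H$. It has minimum degree at least two, so (11) gives
$$|a_H|/s_H\lesssim p\lambda^{2d}k^{-c(H)/2}.$$
In case (I), this tends to zero.

In case (II), it suffices to show that $c(H)=2$. Suppose instead that $H$ splits into two nonempty parts sharing at most one vertex. A heavy graph cannot have edges in both parts, so each part contains a heavy graph. Any vertex cover of $H$ then has at least $d/2+1$ vertices in each part, and so at least $d+1$ in total. This contradicts the fact that $H$ is $d$-covered.

Lemma 7, with $a_H=0$ for graphs that are not $d$-covered, now supplies $X^0$. □

### D.3 From Moments to Entire Rows

**Lemma 9** *Fix $d$, $\xi\in(0,1]$ and $J>0$. There is $K$ with the following property. Let $N'$ be an exchangeable sign matrix with $|\mathbb E\chi_H(N')|\le k^{-K}$ for every $d$-covered $H$ with $1\le|H|\le K$. Let $0<\rho\le k^{-\xi}$. Given $N'$, let $N$ have independent sign entries with means $\rho N'_e$. Then the law of $N$ is within total variation distance $O(k^{-J})$ of a law that is uniform on every $E(S)$ with $|S|=d$.*

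**Proof** Let $P$ be the uniform law on sign matrices, and put $B=k^{\xi/2}$. For $1\le|T|\le d$, define
$$U_T(\omega)=\sum_{j\notin T}\prod_{i\in T}\omega_{ij},\qquad\mathcal G=\bigl\{\omega:|U_T(\omega)|\le\sqrt{Bk}\text{ for all }T\bigr\}.$$
Below, the positive constants $c$ and $C$ depend only on $d$ and may change from line to line. We take $k$ large.

**Step 1: Conditioning.** Let $2rd\le K$. Expanding $U_T^{2r}$ gives at most $k^{2r}$ characters of $d$-covered graphs with at most $K$ edges. Only $O(k^r)$ of them are trivial. Thus $\mathbb EU_T(N')^{2r}=O(k^r)$ and $\Pr(N'\notin\mathcal G)=O(k^dB^{-r})$.

For large $K$, conditioning $N'$ on $\mathcal G$ therefore changes its law by an arbitrarily high inverse power of $k$. It also preserves exchangeability. So we may assume that $N'\in\mathcal G$ always, and that the moment hypothesis holds with any prescribed constant $K'$ in place of $K$. Let $f$ be the $P$-density of the resulting $N$.

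**Step 2: The density on typical rows.** Fix $|S|=d$. Call $\omega\in\{\pm1\}^{E(S)}$ *typical* if $|U_T(\omega)|\le\sqrt{Bk}$ for every nonempty $T\subseteq S$. For a typical $\omega$, let $q$ be the empirical distribution on $\{\pm1\}^S$ of its $k-d$ columns outside $S$. Its nontrivial Fourier coefficients satisfy $|\hat q(T)|\le C\sqrt{B/k}$.

Let $O(\omega)$ be the orbit of $\omega$ under permutations of these columns. The method of types [7, Theorem 11.1.4] states that $l$ independent samples from a law $Q$ on an alphabet $\mathcal X$ have a given attainable empirical distribution $q$ with probability at least
$$(l+1)^{-|\mathcal X|}e^{-l\,\mathrm{KL}(q\|Q)}.$$
For uniform $Q$ we have $\mathrm{KL}(q\|Q)\le\sum_{T\ne\emptyset}\hat q(T)^2$, so
$$P(O(\omega))\ge e^{-CB}.\tag{12}$$

Taking $Q=q$ shows that the uniform law on $O(\omega)$ is at most $k^C$ times the law with independent $q$-distributed columns and uniform entries inside $S$. Apply to both densities the noise operator that multiplies $\chi_H$ by $B^{-|H|/2}$. This operator preserves pointwise inequalities. Writing $\bar\chi_H(\omega)$ for the average of $\chi_H$ over $O(\omega)$, Parseval's identity gives
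$$\sum_{H\subseteq E(S)}B^{-|H|}\bar\chi_H(\omega)^2\le k^{C}\Bigl(1+\sum_{T\ne\emptyset}B^{-|T|}\hat q(T)^2\Bigr)^{k-d}\le k^{C+1}.\tag{13}$$

Let $f_S=\mathbb E_{E(S)}f$. By exchangeability,
$$f_S(\omega)=\sum_{H\subseteq E(S)}\rho^{|H|}\,\mathbb E\bar\chi_H(N')\,\bar\chi_H(\omega),\qquad\mathbb E\bar\chi_H(N')=\mathbb E\chi_H(N').$$
Fix $l\le K'$. For $1\le|H|\le l$, use the moment hypothesis. For $|H|>l$, use Cauchy–Schwarz and (13), which also applies to the rows of $N'$. Since $\rho B\le1/B$, we get
$$|f_S(\omega)-1|\le(dk+1)^lk^{-K'}+B^{-l}k^C.$$
Choose $l$ and then $K'$ so that this is $o(k^{-b-J})$, with $b$ from Lemma 6.

**Step 3: The remaining rows.** For typical $\omega$, only sets $T\not\subseteq S$ can violate $\mathcal G$. Under $P$, given $\omega$, the terms of $U_T$ with $j\notin S\cup T$ are independent uniform signs, and at most $d$ terms remain. Hoeffding's inequality and a union bound give $P(\mathcal G^c\mid\omega)\le e^{-cB}$.

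For $N$, condition on $N'$ and $N_{E(S)}$. The same terms are again independent, and their sum has mean
$$V_T=\sum_{j\notin S\cup T}\ \prod_{i\in T\cap S}N_{ij}\prod_{i\in T\setminus S}\rho N'_{ij}.$$
Let $\mathcal D$ be the event that $|V_T|>\sqrt{Bk}/2$ for some $T\not\subseteq S$. Outside $\mathcal D$, the conditional probability that $N\notin\mathcal G$ is at most $e^{-cB}$.

Given $N'$ alone, $V_T$ is a sum of independent terms bounded by $\rho$. Its mean is $\rho^{|T|}(U_T(N')+O(d))=o(\sqrt{Bk})$. Hence $\Pr(\mathcal D)\le e^{-cB/\rho^2}$.

By symmetry, $\Pr(\mathcal D,\,N_{E(S)}=\omega)$ is constant on $O(\omega)$. With (12), this gives
$$\frac{\Pr(N\notin\mathcal G,\ N_{E(S)}=\omega)}{P(\omega)}\le f_S(\omega)e^{-cB}+e^{CB-cB/\rho^2}.\tag{14}$$
The right side is smaller than every inverse power of $k$.

**Step 4: Repair.** Let $g=(f-1)1_{\mathcal G}$. At an atypical $\omega$, $\mathbb E_{E(S)}g$ vanishes. At a typical $\omega$, it equals $f_S(\omega)-1+P(\mathcal G^c\mid\omega)$ minus the left side of (14). Thus Lemma 6 applies with $\delta=k^{-b-J}$.

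It gives a law that is uniform on every $E(S)$ and has density at least $f1_{\mathcal G}/(1+k^{-J})$. Finally, given $N'$, each $U_T(N)$ is a sum of independent signs with mean $\rho^{|T|}U_T(N')$. So $\Pr(N\notin\mathcal G)\le e^{-cB}$, and the total variation bound follows. □

### D.4 Final Steps

**Parameters.** Put $\zeta=x/2-\psi_d(x)>0$. Decreasing $\varepsilon$ strengthens the claim, so assume $\varepsilon<\zeta$. Set
$$\lambda=n^{\zeta-\varepsilon/4},\quad t=\frac\lambda{\sqrt k},\quad\rho=n^{-\varepsilon/4},\quad\vartheta=\rho^2t,\quad p=\min\Bigl\{\frac12,\ \frac{kn^{\varepsilon/4}}n\Bigr\}.$$
For large $n$ we have $1\le\lambda\le k^{1/4}$ and $\theta/\vartheta\le n^{-\varepsilon/4+o(1)}$.

If $2d\zeta\le1-x$, condition (I) of Lemma 8 holds. Otherwise the definition of $\psi_d$ gives $2d\zeta\le\min\{1,2x\}$, and condition (II) holds. Take $K$ from Lemma 9 with $\xi=\varepsilon/4$ and $J=2/x$, and take $Z$ from Lemma 8.

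**Rounding.** Replace $X^i$ by zero whenever one of its entries exceeds $1/(2\rho)$ in absolute value. Denote the results by $\bar X^i$ and the corresponding mixture by $\bar Z$. All entry moments are bounded, so replacement has probability smaller than every inverse power of $k$. By Cauchy–Schwarz, the same is true of $|\mathbb E\chi_H(\bar Z)|$ for the graphs in Lemma 8.

Given $\bar Z$, let $N'$ have independent signs with means $\rho\bar Z_e$, and form $N$ as in Lemma 9. Given $\bar Z$, the entries of $N$ are independent with means $\rho^2\bar Z_e$. By that lemma, the law of $N$ is within $O(k^{-J})=o(p)$ of a law $\nu$ that is uniform on every $d$ rows.

**Gaussian entries.** We apply an entrywise channel, in the spirit of the rejection kernels of [6]. Let $\varphi$ be the average of the densities of $\mathcal N(\theta,1)$ and $\mathcal N(-\theta,1)$, and let $h(w)=\tanh(\theta w)$. For $s=\pm1$, the density of $\mathcal N(s\theta,1)$ is $\varphi\cdot(1+sh)$. Put $\bar h=h\,1\{|h|\le\vartheta/2\}$.

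Given $z$ and a sign matrix $N$, draw the block entries independently with densities
$$\varphi\cdot\bigl(1+z_iz_j\,h+N_{ij}\,\bar h/\vartheta\bigr).$$
These are nonnegative because $\vartheta\le1$, and they integrate to one because $h$ and $\bar h$ are odd. Let $P_z$ be the output law when the input has law $\nu$. Averaging over uniform signs removes the last term, so $P_z$ is admissible.

Now use as input the matrix $N$ constructed above. This changes the output law by $o(p)$ in total variation. With probability $p$, the mixture takes its first branch. Conditionally on that branch, $\bar X^1$ and $z'$, the output entries are independent with densities
$$\varphi\cdot\Bigl(1+\bigl(z_iz_j+z'_iz'_j+\bar X^1_{ij}/t\bigr)\bar h+z_iz_j(h-\bar h)\Bigr).$$

Define $Q_{z,z'}$ by deleting the last term in each density and averaging the product law over $\bar X^1$. The coefficient of $\bar h$ has absolute value at most $1+1/\vartheta$, so this is a probability law. It is symmetric in $z$ and $z'$.

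Since $h(w)\ne\bar h(w)$ requires $|w|>\vartheta/(2\theta)\ge n^{\varepsilon/5}$, the deletion changes the law of the whole block by $o(1)$. Therefore, uniformly in $z$ and the event $\mathcal A$,
$$P_z(\mathcal A)\ge p\,\bigl(Q_z(\mathcal A)-o(1)\bigr).$$

Lemma 5 bounds the success probability by $(1-p/4)^{n/k}$. By the choice of $p$, this is at most $7/8$ for large $n$, and it tends to zero when $n/m\to\infty$. □
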